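# Conversational Logistic Bandits with Near-Optimal Query Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Zou, Zeng and Zuo for conversational bandits with hybrid feedback depends on the rate $\sigma$ at which key-term comparisons supply Fisher information. This rate can be exponentially smaller, in the parameter norm bound $S$, than the rate $\sigma_\star$ of an oracle that knows the user. We show how to close this gap and what it costs. In dimension $d\ge2$, learning all utility gaps up to size $L$ takes $\tilde\Theta(d^2+e^LS^{1-2/d})$ comparisons in the worst case over key-term pools of any size. Consequently, a learner can reach the rate $\sigma_\star/2$ on every instance. The regret bound then holds with $\sigma_\star$ in place of $\sigma$, after $\tilde O((d+S^{1-2/d})/\sigma_\star)$ conversations. A matching lower bound shows that this initial cost is unavoidable once the dimension is at least logarithmic.

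## 1 Introduction

Conversational bandits [2] let a recommender ask occasional questions about key-terms, such as genres, while it learns from item rewards. Zou, Zeng and Zuo [1] studied the hybrid version, in which items return absolute rewards and key-terms are compared in pairs. Their algorithm, HyConUCB, improves on reward-only regret by an amount governed by one number $\sigma$. This is a lower bound on the information that a comparison supplies in the least favorable direction.

No query rule can exceed the value $\sigma_\star$ attained by the best distribution over pairs for the true user. That distribution is hard to find, because a comparison is informative only when the two utilities are close, and the learner does not know which pairs are close.

For example, take $d=1$, key-term features $0$, $1/S$ and $1$, and user parameter $S>1$. Both terms in the query objective of HyConUCB are maximized only by the longest pair. It therefore asks this pair forever and collects information at a rate below $e^{-S}$. The pair $(0,1/S)$ gives a rate of order $S^{-2}$. Trying every pair repairs this example, but a pool can be exponentially large in $d$.

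**Table 1:** Regret with $\lfloor\rho t\rfloor$ conversations by round $t$ and full-dimensional coverage. Here $\eta=\sigma\rho d/4$ and $\eta_\star=\sigma_\star\rho d/4\ge\eta$. The curvature parameters are defined in Section 5. Only the first row hides powers of $S$. The last row holds under the conditions of Theorem 6.2, where $S^{1-2/d}=\Theta(S)$.

| Algorithm | Leading term | Lower-order term |
|---|---|---|
| HyConUCB [1] | $\tilde O\Big(d\sqrt{\frac{T/\kappa_\star}{1+\eta/\bar v}}\Big)$ | $\tilde O\big(d^2/(\kappa^{-1}+\eta)\big)$ |
| DesConUCB (this paper) | $\tilde O\Big(d\sqrt{\frac{T/\kappa_\star}{1+\eta_\star/\bar v}}\Big)$ | $\tilde O\big(d(d+S^{1-2/d})/\eta_\star\big)$ |
| Any algorithm (this paper) | not addressed | $\tilde\Omega\big(d(d+S)/\eta_\star\big)$ |

We therefore ask how many comparisons it takes to learn which questions are informative. We make three contributions.

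- We determine the **query complexity of gap learning**, $\tilde\Theta(d^2+e^LS^{1-2/d})$, for every $d\ge2$. The dependence on $S$ is polylogarithmic in the plane, $S^{1/3}$ in dimension three, and linear once $d\ge\log S$. The exponent comes from an extremal bound for positive low-rank matrices.
- We give **DesConUCB**, which finds a query design of rate at least $\sigma_\star/2$ without knowing $\sigma_\star$, and has the regret shown in Table 1.
- We prove a **matching lower bound** on its lower-order term. In particular, the linear dependence on $S$ cannot be removed.

## 2 Related Work

**Conversational Bandits.** Key-term selection has been studied with linear feedback [2, 3], dueling feedback [4] and hybrid feedback [1]. We use the model of [1], their joint form of the confidence sequence of [5], and their midpoint argument for localization. Zeng et al. [6] track a curvature-dependent design for hybrid best-arm identification, with sample bounds that are asymptotic in the confidence level.

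**Logistic Experimental Design.** Jun et al. [7] and Zhao and Jun [8] estimate curvatures with a warm-up of $\tilde O(d^2/\kappa_0)$ samples, where $\kappa_0$ is the smallest curvature of a query. For comparisons this can be of order $d^2e^{2S}$. For arbitrary query sets, dependence on $1/\kappa_0$ is necessary [7, Section 4]. Adaptive warm-ups [9] and competitive active learners [10] improve on favorable instances. We show that the dependence disappears whenever all pairs of a pool may be compared. Other recent work reduces exponential factors when the goal is to find or play good actions [11, 12]. A query design needs more, since informative pairs can lie anywhere in the ranking.

**Learning from Comparisons.** Without features, a logit model on $P$ items can be learned to constant accuracy with $O(P\log P)$ comparisons [13]. The closest result with features is due to Cohen-Addad et al. [14]. For noiseless comparisons and integer weights bounded by $B$, they sort any subset of $\{0,1\}^d$ with $O(dB\log(dB))$ queries by grouping points of equal value. Our high-dimensional procedure is a noisy, real-valued counterpart of their idea. Their bound is linear in the utility range. To our knowledge, the exponent $1-2/d$ is new for comparison queries.

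Several tools are borrowed. Learning from short certificates goes back to [15] and is combined with cutting planes in [14]. The square-root posterior follows [16]. Packing points together with their normals is a device of Minty [17] and Dudley [18]. The same exponent occurs in Andrews's bound on vertices of lattice polytopes [19]. Hiding one good logistic arm among many follows [20].

## 3 Problem Formulation

### 3.1 Conversational Logistic Bandits with Hybrid Feedback

We use the model of [1] with the logistic link $\mu(u)=1/(1+e^{-u})$ for both feedback types. Let $d\ge2$ and $S\ge1$. The user has an unknown parameter $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$.

Arms and key-terms are identified with their features, which form finite subsets of the unit ball. Each key-term is a weighted average of arms. Let $\mathcal K$ be the key-term pool, and set
$$\mathcal Q=\{k-k':k,k'\in\mathcal K\},\qquad U=\operatorname{span}\mathcal Q,\qquad r=\dim U\ge1.$$
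Querying $q\in\mathcal Q$ returns a fresh Bernoulli variable with mean $\mu(q^\top\theta^\star)$. We call $q^\top\theta$ the *gap* of $q$ under $\theta$.

In round $t$, the learner makes $b(t)-b(t-1)$ queries, one after another, where $b(0)=0$. It then selects $x_t$ from a candidate set $\mathcal X_t$ and receives a Bernoulli reward with mean $\mu(x_t^\top\theta^\star)$. With $x_{t,\star}$ the best candidate, the regret is
$$R(T)=\sum_{t=1}^T\big\{\mu(x_{t,\star}^\top\theta^\star)-\mu(x_t^\top\theta^\star)\big\}.$$

### 3.2 Query Designs and Gap Learning

A *design* is a distribution $p$ on $\mathcal Q$. Define
$$F_p(\theta)=\sum_qp_q\,\dot\mu(q^\top\theta)\,qq^\top,\qquad \sigma(p,\theta)=\lambda_{\min,U}(F_p(\theta)),\qquad \sigma_\star=\max_p\sigma(p,\theta^\star),$$
where $\lambda_{\min,U}$ is the smallest eigenvalue on $U$. Thus $\sigma_\star$ is the largest constant with which any query rule can satisfy the information condition of [1, Lemma 4.3].

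For $L\ge1$, let $[u]_L$ be $u$ clipped to $[-L,L]$. Define the pseudometric
$$D_L(\theta,\theta')=\max_{q\in\mathcal Q}\big|[q^\top\theta]_L-[q^\top\theta']_L\big|.$$
An estimate $\hat\theta$ is *$L$-accurate* if $D_L(\hat\theta,\theta^\star)\le1/8$. *Gap learning* is the task of finding such an estimate.

Gap learning evaluates all designs at once. We have $|(\log\dot\mu)'|\le1$, $\dot\mu(L)\le e^{-L}$ and $\|q\|\le2$. Hence $D_L(\theta,\theta')\le1/8$ implies
$$F_p(\theta)\preceq e^{1/8}\big(F_p(\theta')+4e^{-L}I\big)\quad\text{for every design }p.\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides fixed powers of $L$ and of logarithms of the parameters. It does not treat $S$ as a constant.

## 4 Design-Learning Conversational UCB Algorithm

### 4.1 Gap Learning

**Theorem 4.1.** *For every pool, $L\ge1$ and $\delta\in(0,1)$, there is an algorithm that makes $\tilde O(d^2+e^LS^{1-2/d})$ queries and, for every $\theta^\star\in\Theta$, returns an $L$-accurate estimate with probability at least $1-\delta$.*

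*Proof Sketch.* In high dimension, we first find a parameter that is right about the pairs it believes to be close. It may be wrong about all other pairs.

**Lemma 4.2.** *For $\zeta\in(0,1]$, $O(\zeta^{-2}d^2\log(2dS/\zeta))$ queries suffice to find $\bar\theta\in\Theta$ such that, with probability at least $9/10$,*
$$|q^\top(\bar\theta-\theta^\star)|\le\zeta\quad\text{for all }q\in\mathcal Q\text{ with }|q^\top\bar\theta|\le1.$$

The level sets of $\bar\theta$ split the pool into $O(S)$ groups with known internal gaps. It remains to sort one representative of each group.

In low dimension, this sorting is too expensive. We instead test a candidate parameter on a small set of pairs, and obtain a cutting plane if it fails.

**Lemma 4.3.** *For every $\bar\theta\in\Theta$ there is a set $J\subseteq\mathcal Q$ of size $O(Ld^{5/2}\log(2dS)\,S^{1-2/d})$ with the following property. If $\theta\in\Theta$ satisfies*
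$$\big|[q^\top\theta]_{L+3}-[q^\top\bar\theta]_{L+3}\big|\le\frac1{8d}\quad\text{for all }q\in J,$$
*then $D_L(\theta,\bar\theta)\le1/8$.*

The difficulty is to certify that all large gaps between consecutive key-terms are truly large, while testing only a few of them. These gaps share a total length of $O(S)$. The next lemma limits how many of them can need a test of their own.

**Lemma 4.4.** *Let $0<\alpha\le1$, and let $A$ be an $n\times n$ matrix of rank at most $d$. Suppose that all entries are at least $1$, that $A_{tt}=1$, that $A_{st}\ge1+\alpha$ for $s<t$, and that every column sum is at most $M$. Then*
$$n\le C\alpha^{-1}d^{5/2}\log(2dM)\,M^{1-2/d}.$$

Appendix A proves the three lemmas and the theorem.

### 4.2 Algorithm Design

Let $\mathcal L_t$ be the negative log-likelihood of all rewards and comparisons seen before the arm of round $t$ is chosen. Set
$$\mathcal C_t=\Big\{\theta\in\Theta:\mathcal L_t(\theta)-\min_\Theta\mathcal L_t\le\beta_t^2\Big\},\qquad \beta_t^2=\log\frac2\delta+d\log\Big(e\vee\frac{2eS(t+2b(t))}d\Big).$$
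For any adaptive choice of arms and pairs, $\theta^\star\in\mathcal C_t$ for all $t\le T$ with probability at least $1-\delta/2$ ([5, Theorem 3.1]; [1, Lemma 4.1]).

> **Algorithm 1: DesConUCB**
>
> *Queries*, made whenever the schedule allows:
>
> 1. For $L=1,2,\dots$, obtain $\hat\theta$ from Theorem 4.1 with failure probability $\delta/(4L^2)$, and compute $\hat\sigma=\max_p\sigma(p,\hat\theta)$. Stop when $\hat\sigma\ge40e^{-L}$.
> 2. Let $\hat p$ be a maximizer supported on at most $d^2$ pairs.
> 3. From then on, query a pair in the support that minimizes $n_q/\hat p_q$, where $n_q$ counts its queries in this step.
>
> *Arms*: in every round, select $x_t\in\arg\max_{x\in\mathcal X_t}\max_{\theta\in\mathcal C_t}x^\top\theta$.

The maximizer in Step 2 exists by Carathéodory's theorem.

**Theorem 4.5.** *With probability at least $1-\delta/2$, Step 1 stops after $\tilde O(d^2+S^{1-2/d}/\sigma_\star)$ queries, and $\sigma(\hat p,\theta^\star)\ge\sigma_\star/2$.*

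*Proof.* All estimates are accurate with probability at least $1-\delta/2$. On this event, (1) gives
$$\sigma_\star\le e^{1/8}(\hat\sigma+4e^{-L}),\qquad \sigma(\hat p,\theta^\star)\ge e^{-1/8}\hat\sigma-4e^{-L}.$$
The first inequality forces a stop once $e^{-L}\le\sigma_\star/50$, which gives the query bound. At the stopping level, $\sigma_\star\le1.25\hat\sigma$ and $\sigma(\hat p,\theta^\star)\ge0.78\hat\sigma$. ∎

## 5 Regret Analysis

As in [1], define
$$\kappa=\max_{t\le T,\,x\in\mathcal X_t,\,\theta\in\Theta}\frac1{\dot\mu(x^\top\theta)},\qquad \kappa_\star=\frac T{\sum_t\dot\mu(x_{t,\star}^\top\theta^\star)},\qquad \bar v=\max_{t\le T,\,x\in\mathcal X_t}\dot\mu(x^\top\theta^\star).$$

**Theorem 5.1.** *Let $r=d$, $b(t)=\lfloor\rho t\rfloor$ and $\eta_\star=\sigma_\star\rho d/4$. With probability at least $1-\delta$, DesConUCB satisfies both*
$$R(T)=\tilde O\left(d\sqrt{\frac{T/\kappa_\star}{1+\eta_\star/\bar v}}+\frac{d+S^{1-2/d}}{\rho\sigma_\star}\right)\tag{2}$$
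*and*
$$R(T)=\tilde O\big(Sd\sqrt{T/\kappa_\star}+S^2\kappa d^2\big).\tag{3}$$

*Proof Sketch.* Once the design is found, $\tilde O(d/\sigma_\star)$ further comparisons confine $\mathcal C_t$ to a unit ball around $\theta^\star$. Curvatures vary only by a constant factor on this ball, so the usual optimistic analysis loses no power of $S$. Appendix B gives the details.

**Regret comparisons.** Use (2) when $\eta_\star\ge1/\kappa$, and (3) when $\eta_\star<1/\kappa\le\bar v$. Up to the powers of $S$ that [1] hides, this gives the first row of Table 1 with $\eta_\star$ in place of $\eta$. The ratio $\eta_\star/\eta$ can be exponential in $S$, as the example in Section 1 illustrates.

**Partial coverage.** Theorem 4.5 also holds for $r<d$. The proof of [1, Theorem 5.1] uses the query rule only through [1, Lemma 4.3]. Hence, starting the arm rule of HyConUCB after Step 2 and sampling queries from $\hat p$ gives their general bound with $\sigma=\sigma_\star/2$, plus the rounds spent in Step 1.

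## 6 Lower Bounds

Theorem 4.1 is optimal in every dimension, up to the hidden factors.

**Theorem 6.1.** *Let $d\ge2$ and $1\le L\le S$. There is a pool with the following property. Any algorithm that makes at most $N$ queries, and is $L$-accurate with probability at least $9/10$ for every $\theta^\star\in\Theta$, has*
$$N\ge c\left(d^2+\frac{e^LS^{1-2/d}}{L+\log^2(2S)}\right).$$

*Proof Sketch.* Arrange the key-terms in a chain of $n$ steps, indexed by grid points $a'\in\mathbb Z^{d-2}$. Squared distances between grid points are inner products in $\mathbb R^d$. Step $a'$ can therefore have gap $L-1+\Gamma\|a-a'\|^2$, where $a$ is hidden and $\Gamma$ is logarithmic. The ranking is the same for every $a$, and finding the one short step takes order $ne^L$ queries. The chain has length about $n^{1+2/(d-2)}$, which fits within $S$ when $n\approx S^{1-2/d}$.

A regret minimizer need not learn all gaps, and it also sees rewards. The next theorem shows that it still pays the lower-order term in (2).

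**Theorem 6.2.** *Let $\sigma\in(0,1)$ and $\ell=\lceil\log_2(32ST/\sigma)\rceil$. Suppose that*
$$d\ge C\ell,\qquad S\ge C\ell^3,\qquad \sigma\le\frac c{d\ell^2+S^2},\qquad b(T)\le\frac{c\,(d+S)}{\sigma\ell^8}.$$
*Then there are an arm set, offered in full in every round, and a pool with $r=d$ such that every algorithm has $\mathbb E R(T)\ge T/8$ for some $\theta^\star\in\Theta$ with $\sigma_\star\ge\sigma$.*

The condition on $\sigma$ is mild. When $r=d$, we always have $\sigma_\star\le\min\{1/d,\|\theta^\star\|^{-2}\}$, because $\operatorname{tr}F_p\le1$ and $u^2\dot\mu(u)\le1$.

With $b(t)=\lfloor\rho t\rfloor$, the theorem gives linear regret up to $T=\tilde\Omega((d+S)/(\rho\sigma))$. The leading term of (2) is $\tilde O(d\sqrt T)$, so it cannot account for this regret when $T\gg d^2$. Both theorems are proved in Appendix C.

## 7 Concluding Remarks

The information rate in [1] can be raised to within a factor of two of the oracle rate. We determined the cost of gap learning in every dimension, and the lower-order regret term when the dimension is at least logarithmic.

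Some questions remain open. In very low dimension, a regret minimizer may need less than full gap learning, and we do not prove that (2) is tight there. We also count only queries. Our procedures use exact centroids and posterior means, and we have not studied their running time or optimized the logarithmic factors.

## References

[1] Y. Zou, Q. Zeng, J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262, 2026.

[2] X. Zhang, H. Xie, H. Li, J. C. S. Lui. Conversational contextual bandit: Algorithm and application. WWW, 2020.

[3] M. Liu, Z. Li, X. Dai, J. C. S. Lui. Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. KDD, 2025.

[4] S. Yang et al. Conversational dueling bandits in generalized linear models. KDD, 2024.

[5] J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.

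[6] Q. Zeng et al. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.

[7] K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222, 2020.

[8] Y. Zhao, K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.

[9] B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. AAAI, 2022.

[10] Y. Zhou, E. Price, T. Nguyen. Near-polynomially competitive active logistic regression. arXiv:2503.05981, 2025.

[11] M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

[12] A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

[13] F. Chierichetti et al. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

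[14] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[15] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[16] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.

[17] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[18] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

[19] G. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. AMS, 1963.

[20] S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.

[21] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[22] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.

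[23] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[24] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

## A Guarantees for Gap Learning

### A.1 Auxiliary Results

We use three standard facts.

- **Optimal design [21].** Every nonempty finite $Z\subset\mathbb R^d$ carries a distribution $p$ such that $\max_{z\in Z}(z^\top v)^2\le d\,\mathbb E_{z\sim p}(z^\top v)^2$ for all $v$.
- **Barycentric spanner [22].** A finite set of rank at most $d$ contains at most $d$ vectors that express all its members with coefficients in $[-1,1]$.
- **Grünbaum's inequality [23].** A closed halfspace containing the mean of a log-concave distribution has mass at least $1/e$.

For $\Lambda\ge1$ and $\zeta\le1$, a *$(\Lambda,\zeta)$-probe* of $q$ repeats the query $O(e^\Lambda\zeta^{-2}\log(2/\delta'))$ times and returns the empirical log-odds clipped to $[-\Lambda,\Lambda]$. With probability at least $1-\delta'$, the result is within $\zeta$ of $[q^\top\theta^\star]_\Lambda$.

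To see this, assume by symmetry that $p=\mu(q^\top\theta^\star)\le1/2$, and put $p_+=\max\{p,\mu(-\Lambda)\}$. Bernstein's inequality places the empirical frequency within $c\zeta p_+$ of $p$. On that interval, the clipped log-odds are $C/p_+$-Lipschitz.

We always choose $\delta'$ by a union bound over the probes, which costs a logarithmic factor.

### A.2 Proof of Lemma 4.2

Write $P_\theta(o\mid q)$ for the probability of answer $o$. Let $\pi_1$ be uniform on $\Theta$. For $t=1,\dots,N$, do the following.

1. Let $\theta_t$ be the mean of $\pi_t$.
2. Let $p_t$ be an optimal design on $\mathcal Q_t=\{q\in\mathcal Q:|q^\top\theta_t|\le1\}$.
3. Query $q_t\sim p_t$, observe $o_t$, and set $\pi_{t+1}(\theta)\propto\pi_t(\theta)\sqrt{P_\theta(o_t\mid q_t)}$.

Return $\theta_t$ for a uniformly random $t$. Every $\pi_t$ is log-concave.

*The total prediction error is small.* Define
$$Z_t=\int\prod_{s<t}\sqrt{\frac{P_\theta(o_s\mid q_s)}{P_{\theta^\star}(o_s\mid q_s)}}\,d\pi_1(\theta).$$
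We have $\log z\le z-1$ and $1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}\ge(p-p')^2/2$. Hence, given the past and $q_t$,
$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\le-\frac12\mathbb E_{\theta\sim\pi_t}\big(\mu(q_t^\top\theta)-\mu(q_t^\top\theta^\star)\big)^2\le-\frac1{2e}\big(\mu(q_t^\top\theta_t)-\mu(q_t^\top\theta^\star)\big)^2.$$
The last step uses Grünbaum's inequality: with probability at least $1/e$, the value $q_t^\top\theta_t$ lies between $q_t^\top\theta$ and $q_t^\top\theta^\star$.

The set $(1-\lambda)\theta^\star+\lambda\Theta$ has prior mass $\lambda^d$. On it, each log-likelihood term differs from its value at $\theta^\star$ by at most $4S\lambda$. Taking $\lambda=1/(2NS)$ gives $\log Z_{N+1}\ge-d\log(2NS)-1$. Therefore
$$\sum_{t\le N}\mathbb E\big(\mu(q_t^\top\theta_t)-\mu(q_t^\top\theta^\star)\big)^2\le2e\big(d\log(2NS)+1\big).\tag{4}$$

*A bad iterate has large prediction error.* Suppose that $m=\max_{q\in\mathcal Q_t}|q^\top(\theta^\star-\theta_t)|>\zeta$, and put $v=(\zeta/m)(\theta^\star-\theta_t)$. For $q\in\mathcal Q_t$, monotonicity gives
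$$|\mu(q^\top\theta^\star)-\mu(q^\top\theta_t)|\ge|\mu(q^\top(\theta_t+v))-\mu(q^\top\theta_t)|\ge\dot\mu(2)\,|q^\top v|.$$
By the choice of $p_t$, the mean square of the left side is at least $\dot\mu(2)^2\zeta^2/d$.

By (4), the returned iterate is bad with probability at most $Cd^2\log(2NS)/(\zeta^2N)$. This is at most $1/10$ for the stated $N$. ∎

### A.3 Proof of Lemma 4.4

*Factorization.* Take a barycentric spanner of the columns of $A$. This writes $A_{st}=f_s^\top g_t$, where $g_t\in[-1,1]^d$ and $f_s$ lists the entries of row $s$ in the spanner columns, padded with zeros. Since $\sum_s\|f_s\|_1\le dM$ and $A_{tt}=1$, at least $n/2$ indices satisfy
$$1\le\|f_t\|\,\|g_t\|\le G:=2d^{3/2}M/n.$$

*Normalization.* Apply one uniformly random orthogonal map to all the vectors. This preserves $A$. A coordinate of a random unit vector has absolute value below $1/(4\sqrt d)$ with probability at most $1/4$. So some orthogonal map, followed by sign changes of the first two coordinates, leaves at least $n/16$ of the above indices with
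$$f_{t,1}\ge\frac{\|f_t\|}{4\sqrt d},\qquad g_{t,2}\ge\frac{\|g_t\|}{4\sqrt d}.$$
Keep only these indices. Set $\hat f_t=f_t/f_{t,1}$, $\hat g_t=g_t/g_{t,2}$ and $B_{st}=\hat f_s^\top\hat g_t>0$. Both normalized vectors have norm at most $4\sqrt d$, and
$$1/G\le B_{tt}\le16d,\qquad B_{st}B_{ts}\ge(1+\alpha)B_{ss}B_{tt}\quad(s\ne t).$$

*Packing.* Split the indices into $O(\alpha^{-1}\log(2dM))$ classes, each with $B_{tt}\in[h,(1+\alpha/8)h]$ for some $h\ge1/G$. For $s\ne t$ in one class, the AM–GM inequality gives
$$-(\hat f_s-\hat f_t)^\top(\hat g_s-\hat g_t)=B_{st}+B_{ts}-B_{ss}-B_{tt}\ge2h\Big(\sqrt{1+\alpha}-1-\frac\alpha8\Big)\ge\frac\alpha{2G}.$$
The first coordinate of $\hat f_s-\hat f_t$ and the second coordinate of $\hat g_s-\hat g_t$ vanish. Only the last $d-2$ coordinates therefore contribute to this inner product.

Let $z_t\in\mathbb R^{d-2}$ consist of those coordinates of $\hat f_t-\hat g_t$. Since $\|x-y\|^2\ge-4x^\top y$, we obtain
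$$\|z_s-z_t\|^2\ge2\alpha/G,\qquad\|z_t\|\le8\sqrt d.$$
Comparing volumes, each class has at most $(CdG/\alpha)^{(d-2)/2}$ members. For $d=2$, each class has at most one member. Thus
$$n\le C\alpha^{-1}\log(2dM)\left(\frac{Cd^{5/2}M}{\alpha n}\right)^{(d-2)/2}.$$
Multiply by $n^{(d-2)/2}$ and raise to the power $2/d$. ∎

### A.4 Proof of Lemma 4.3

Sort the key-terms by their utility under $\bar\theta$, and orient each pair as the later key-term minus the earlier one. Call a pair *near* if its gap under $\bar\theta$ is at most $L+2$, and *far* otherwise. A *jump* is a far pair of consecutive key-terms. The jumps cut the list into at most $1+2S/3$ *blocks*. Let $W$ be the set of $\theta\in\mathbb R^d$ under which the gaps of all jumps sum to at most $3S$. This set is convex and contains $\bar\theta$.

*Choice of $J$.* Let $J_0$ be a barycentric spanner of the near pairs. We construct a set $J_1$ of jumps such that
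$$\theta\in W\text{ and }q^\top\theta\ge L+\tfrac32\text{ for all }q\in J_1\quad\Longrightarrow\quad q^\top\theta\ge L+1\text{ for all jumps }q.\tag{5}$$
Start with the empty set. Suppose that $\{q_1,\dots,q_{t-1}\}$ violates (5) at some $\theta$. Move from $\bar\theta$ toward $\theta$ until the smallest gap of a jump equals $L+1$. Call this point $\theta_t$, and add a jump $q_t$ attaining the minimum. By convexity, $\theta_t\in W$ and $q_s^\top\theta_t\ge L+3/2$ for $s<t$. In particular, $q_t$ is new.

The matrix $A_{st}=q_s^\top\theta_t/(L+1)$ satisfies Lemma 4.4 with $\alpha=1/(2L+2)$ and $M=2S$. Hence $J=J_0\cup J_1$ has the stated size. Now let $\theta\in\Theta$ satisfy the hypothesis of the lemma.

*Near pairs.* Clipping at $L+3$ is inactive on $J_0$. Every near pair therefore has $|q^\top(\theta-\bar\theta)|\le1/8$. It remains to show that every far pair has $q^\top\theta\ge L$.

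*Far pairs inside a block.* Walk from the lower key-term to the upper one, each time moving as far along the list as a near pair allows without passing the target. The walk has $m\ge2$ steps. Any two consecutive steps have total gap above $L+2$ under $\bar\theta$. Since $m\le3\lfloor m/2\rfloor$,
$$q^\top\theta\ge\lfloor m/2\rfloor(L+2)-m/8\ge L.$$
In particular, every pair inside a block, near or far, has gap at least $-1/8$ under $\theta$.

*Pairs across blocks.* The gap between the last and first key-terms is at most $2S$ under $\theta$. So the jumps sum to at most $2S+(1+2S/3)/8\le3S$, and $\theta\in W$. The hypothesis gives $q^\top\theta\ge L+3/2$ on $J_1$, so (5) applies. A pair that crosses $j\ge1$ jumps then has gap at least $j(L+1)-(j+1)/8\ge L$. ∎

### A.5 Proof of Theorem 4.1

**Case $d\le\log(2S)$.** Put $\Lambda=L+3$, $\zeta=1/(8d)$ and $V_1=\Theta$. At iteration $i$, let $\bar\theta$ be the centroid of $V_i$, and take $J$ from Lemma 4.3. Obtain a $(\Lambda,\zeta/4)$-probe $\hat u_q$ of each $q\in J$, and set
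$$V_{i+1}=\big\{\theta\in V_i:|[q^\top\theta]_\Lambda-\hat u_q|\le\zeta/2\text{ for all }q\in J\big\}.$$
This set is closed and convex. Assume that all probes succeed.

If $\bar\theta\in V_{i+1}$, return it. It is $L$-accurate by Lemma 4.3 applied to $\theta^\star$. Otherwise, Grünbaum's inequality gives $\operatorname{vol}V_{i+1}\le(1-1/e)\operatorname{vol}V_i$.

Every $V_i$ contains $(1-\lambda)\theta^\star+\lambda\Theta$ with $\lambda=\zeta/(16S)$. The procedure therefore ends within $O(d\log(2dS))$ iterations, and we cap it at this number. It makes $\tilde O(d^6e^LS^{1-2/d})$ queries. In this case $d^6$ is a logarithmic factor.

**Case $d>\log(2S)$.** Here $S\le e^2S^{1-2/d}$, so it suffices to use $\tilde O(d^2+e^LS)$ queries. Put $\Lambda=L+5$ and $\zeta=1/240$. All probes below are $(\Lambda,\zeta)$-probes.

1. Obtain $\bar\theta$ from Lemma 4.2. Group the key-terms by $\lfloor k^\top\bar\theta\rfloor$, and choose one representative from each of the at most $2S+2$ groups.
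2. Build a sorted list of *centers* by processing each representative with a binary search that uses probes. If a probe returns a value in $[-1,1]$, attach the representative to that center. If none does, insert it as a new center.
3. Probe all pairs of centers at most $2\Lambda$ positions apart.

This uses $O(S(\log(2S)+L))$ probes. With probability at least $4/5$, Lemma 4.2 and all probes succeed. Assume that they do.

A new center has been probed against its neighbors in the list. Hence the list is correctly sorted, with consecutive gaps at least $1/2$. Centers more than $2\Lambda$ positions apart thus have gap above $\Lambda$. So every gap between centers, clipped at $\Lambda$, is known within $\zeta$.

Through its representative, each key-term has a gap to its center that is at most $5/2$ in absolute value and is known within $2\zeta$. For $|v|\le5$ we have $[u+v]_L=[[u]_\Lambda+v]_L$. Every $[q^\top\theta^\star]_L$ is therefore known within $5\zeta=1/48$. Return any $\hat\theta\in\Theta$ that matches these estimates within $1/48$. It satisfies $D_L(\hat\theta,\theta^\star)\le1/24$.

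Finally, repeat the procedure $O(\log(2/\delta))$ times, and select an output within $D_L$-distance $1/12$ of more than half of the outputs. With probability at least $1-\delta$, more than half of the runs succeed. Such an output then exists and is within $1/12+1/24=1/8$ of $\theta^\star$. ∎

## B The Regret Analysis

*Proof of Theorem 5.1.* Work on the event of Theorem 4.5 and the confidence event, and put $\beta=\beta_T$. Let $n_1$ be the number of queries in Step 1.

*Information from comparisons.* After $n'$ queries in Step 3, let $h=\min_qn_q/\hat p_q$. This minimum never decreases, and each pair attained it when last queried. Hence $n_q\le h\hat p_q+1$ on the support, and summing gives $h\ge n'-d^2$. It follows that the first $n\ge2(n_1+d^2)$ comparisons have Fisher information at least $(n\sigma_\star/4)I$ at $\theta^\star$.

Set $n_0=\max\{2(n_1+d^2),\,128\beta^2/\sigma_\star\}$. Rounds with $b(t)<n_0$ cost at most $(n_0+1)/\rho$ in total. Since $\sigma_\star\le1/d$, this is the second term of (2).

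*Localization.* Let $H_t=\nabla^2\mathcal L_t(\theta^\star)$. Let $\theta_t\in\mathcal C_t$ be the optimistic parameter, and put $\Delta_t=\theta_t-\theta^\star$. For $\psi(u)=\log(1+e^u)$, [1, Lemma A.1] states that
$$\frac{\psi(u)+\psi(v)}2-\psi\Big(\frac{u+v}2\Big)\ge\frac{\dot\mu(u)(u-v)^2}{8(1+|u-v|/2)^2}.$$
Summing over all observations gives
$$\frac{\|\Delta_t\|_{H_t}^2}{8(1+\|\Delta_t\|)^2}\le\frac{\mathcal L_t(\theta_t)+\mathcal L_t(\theta^\star)}2-\mathcal L_t\Big(\frac{\theta_t+\theta^\star}2\Big)\le\beta^2.\tag{6}$$
If $b(t)\ge n_0$, then $H_t\succeq32\beta^2I$. So (6) yields $\|\Delta_t\|\le1$, and then $\|\Delta_t\|_{H_t}^2\le32\beta^2$.

*Summation.* Put $v_t=\dot\mu(x_t^\top\theta^\star)$. Optimism gives $0\le(x_{t,\star}-x_t)^\top\theta^\star\le x_t^\top\Delta_t$. Whenever $x_t^\top\Delta_t\le1$, the regret of round $t$ is at most $e\,v_t\,x_t^\top\Delta_t$, and $v_t\le e\,\dot\mu(x_{t,\star}^\top\theta^\star)$. By Cauchy–Schwarz, rounds with $b(t)\ge n_0$ cost at most
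$$C\beta\sqrt{\Phi T/\kappa_\star},\qquad\text{where }\Phi=\sum_{t\le T:\,b(t)\ge n_0}v_t\|x_t\|_{H_t^{-1}}^2.$$
In these rounds, $H_t\succeq V_t:=I+\sum_{s<t}v_sx_sx_s^\top$. The elliptical potential lemma [24] gives
$$\sum_{t\le T}v_t\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T).\tag{7}$$
We also have $H_t\succeq(\sigma_\star\rho t/8)I$ in these rounds. Together these bounds give $\Phi\le2d(1+\log T)\min\{1,\bar v/\eta_\star\}$, which proves (2).

For (3), use $\|\Delta_t\|\le2S$ in (6). This gives $\|\Delta_t\|_{V_t}^2\le\gamma^2:=CS^2\beta^2$ in every round. A round with $x_t^\top\Delta_t>1$ contributes at least $1/(\kappa\gamma^2)$ to (7), so there are $\tilde O(S^2\kappa d^2)$ such rounds. By Cauchy–Schwarz and (7), the other rounds cost $\tilde O(\gamma\sqrt{dT/\kappa_\star})$. ∎

## C The Lower Bounds

In all constructions, each key-term is attached to one arm with the same feature. We use $\mu(-u)\le e^{-u}$ and $e^{-|u|}/4\le\dot\mu(u)\le e^{-|u|}$. The KL divergence between answers with gaps $u$ and $v$ is at most $(u-v)^2/2$ times the largest value of $\dot\mu$ between them.

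### C.1 Proof of Theorem 6.1

We give three pools and take the hardest.

**The bound $cd^2$.** This is Assouad's argument. Let $\mathcal K=\{0\}\cup\{\pm1/\sqrt d\}^d$ and $\theta^\star=w/(2\sqrt d)$, with $w$ uniform on $\{\pm1\}^d$. An $L$-accurate estimate has $\|\hat\theta-\theta^\star\|_1\le\sqrt d/8$, so at most $d/4$ of its signs are wrong. The expected fraction of wrong signs is thus at most $0.325$.

Flipping one bit of $w$ changes each gap by at most $2/d$. The corresponding transcripts have KL divergence at most $N/(2d^2)$. By Pinsker's inequality, each sign is wrong with probability at least $\frac12(1-\sqrt N/(2d))$. Hence $N\ge0.49d^2$.

**The bound $ce^L$.** Let $\mathcal K=\{0,e_1\}$. An accurate estimate distinguishes $\theta^\star=(L-1)e_1$ from $\theta^\star=Le_1$. Each query has KL divergence at most $e^{1-L}/2$, so $N\ge ce^L$. This completes the case $d=2$.

**The main bound.** Let $d\ge3$. We use only $d'=\min\{d,\lceil\log(2S)\rceil+2\}$ coordinates, and note that $S^{1-2/d'}\ge e^{-2}S^{1-2/d}$. Put
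$$\Gamma=\log(4S),\qquad n=\left\lfloor\Big(\frac S{2L+8\Gamma d'}\Big)^{1-2/d'}\right\rfloor.$$
If $n<2$, the bound $ce^L$ suffices. Otherwise, choose a set $\mathcal I$ of $n$ integer points in $[0,n^{1/(d'-2)}]^{d'-2}$. Their norms are at most $\omega:=\sqrt{d'}\,n^{1/(d'-2)}$. For $a,a'\in\mathcal I$, define
$$\theta_a=\frac S2\Big(1,\ \frac a\omega,\ \frac{\|a\|^2}{\omega^2}\Big),\qquad q_{a'}=\frac2S\big(L-1+\Gamma\|a'\|^2,\ -2\Gamma\omega a',\ \Gamma\omega^2\big).$$
Then $\theta_a\in\Theta$ and
$$q_{a'}^\top\theta_a=L-1+\Gamma\|a-a'\|^2.$$
Order $\mathcal I$ arbitrarily, and let $\mathcal K$ consist of the $n+1$ partial sums of the steps $q_{a'}$. These lie in the unit ball, since
$$n\|q_{a'}\|\le\frac2S(L+4\Gamma d')\,n^{d'/(d'-2)}\le1.$$

Draw $a$ uniformly, and set $\theta^\star=\theta_a$. The step $q_a$ has gap $L-1$, and every other step has gap above $L$. An $L$-accurate estimate therefore identifies $a$.

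Couple the true run with a reference run in which the later partial sum always wins, and self-comparisons are fair coins. The reference run is independent of $a$. Every pair of distinct key-terms spans some step $q_{a'}$, and all steps have nonnegative gaps. Averaged over $a$, the true answer thus differs from the reference answer with probability at most
$$\frac1n\sum_{a\in\mathcal I}e^{-q_{a'}^\top\theta_a}\le\frac{e^{1-L}}n\big(1+ne^{-\Gamma}\big)\le\frac{2e^{1-L}}n.$$
The success probability is therefore at most $1/n+2Ne^{1-L}/n$. This forces $N\ge ne^{L-1}/5$. Since $\Gamma d'=O(\log^2(2S))$, the theorem follows. ∎

### C.2 Proof of Theorem 6.2

Number the coordinates from $0$, and write $\operatorname{Ham}$ for Hamming distance. In both cases below, the best arm has utility $0$. We show that, for a random parameter, with probability at least $1/2$ the learner plays only arms of utility at most $-\ell$. Each such round costs at least $1/4$, which proves the theorem.

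**Case $S\ge d$.** Put $\omega=2\ell^{3/2}$. For $w$ uniform on $\{\pm1\}^\ell$, let
$$\theta^\star=(S/2,\ \omega w,\ 0)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^{d-\ell-1}.$$
The feature $(2h/S,v/\omega,0)$ has utility $h+v^\top w$. It lies in the unit ball when $|h|\le S/4$ and $\|v\|\le\omega/2$. We specify features through utilities of this form, and all of them meet these two bounds.

Let $m=\lfloor\log_2(S/(32\ell^3))\rfloor$, and let $L\in[1,\ell]$ be fixed below. The pool has two parts.

- The *base group* contains a key-term $k_0$ of utility $-2\ell$, the key-term $k_0+(2/S)e_0$, and $k_0+e_j/2$ for each $j>\ell$.
- For each $(a,i)\in\{\pm1\}^m\times\{0,\dots,\ell\}$, there is a *hidden pair* with utilities
$$h_{a,i}\qquad\text{and}\qquad h_{a,i}+L+\ell\operatorname{Ham}(a,w_{1:m})+w_i.$$
Here $w_0=0$, and the $h_{a,i}$ are the numbers $-4\ell^2j$ for $j=1,\dots,2^m(\ell+1)$.

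All key-terms have utility at most $-\ell$. The hidden pairs are at least $\ell$ apart in utility from each other and from the base group. The arms are the key-terms together with one arm of utility $-\ell\operatorname{Ham}(y,w)$ for each $y\in\{\pm1\}^\ell$.

*The oracle rate.* Let $q_0,\dots,q_\ell$ be the differences of the hidden pairs with $a=w_{1:m}$. Their gaps lie in $[0,L+1]$, and $q_i-q_0=e_i/\omega$. For $v=(v_0,v',v'')$ this gives
$$\sum_{i=0}^\ell(q_i^\top v)^2\ge\frac{\|v'\|_\infty^2}{2\omega^2}\ge\frac{\|v'\|^2}{8\ell^4}.$$
Let $p$ put mass $1/3$ uniformly on these pairs, mass $1/3$ on $(2/S)e_0$, and mass $1/3$ uniformly on the pairs $e_j/2$. For an absolute constant $c_1\in(0,1]$,
$$v^\top F_p(\theta^\star)v\ge c_1\left(\frac{v_0^2}{S^2}+\frac{e^{-L}\|v'\|^2}{\ell^5}+\frac{\|v''\|^2}d\right).$$
Choose $e^L=c_1/(\sigma\ell^5)$. The assumptions ensure $1\le L\le\ell$, and we obtain $r=d$ and $\sigma_\star\ge\sigma$ for every $w$.

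*The coupling.* In the reference run, all rewards are zero. Self-comparisons and comparisons within the base group follow their true law, which does not depend on $w$. Every other comparison is won by the upper key-term. This run is independent of $w$, so it plays the arm $y=w$ with probability at most $T2^{-\ell}$.

Any other arm gives a reward with probability at most $e^{-\ell}$. Averaged over $w$, a comparison differs from its reference answer with probability at most $2^{-m}e^{1-L}+e^{-\ell}$. The true run therefore plays the best arm with probability at most
$$b(T)\big(2^{-m}e^{1-L}+e^{-\ell}\big)+2T2^{-\ell}\le\frac12.$$
The last step uses $2^me^L\ge c_1S/(64\sigma\ell^8)$ and $b(T)\le2cS/(\sigma\ell^8)$, with $c$ small enough.

**Case $d>S$.** Put $m=d-1$. For $w$ uniform on $\{\pm1\}^m$, let $\theta^\star=4\ell\,(1,w/\sqrt m)$. For each $y\in\{\pm1\}^m$, include the arm $\frac12(-1,y/\sqrt m)$, whose utility is $-4\ell\operatorname{Ham}(y,w)/m$.

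The key-terms, which are also arms, are $k_0=-e_0/2$ and $k_0+\zeta e_i$ for $0\le i\le m$, where $\zeta^2=6\sigma d$. The assumption on $\sigma$ gives $4\ell\zeta\le1$. So all key-terms have utility at most $-\ell$. The uniform design on the pairs $\zeta e_i$ shows that $r=d$ and $\sigma_\star\ge\dot\mu(1)\zeta^2/d\ge\sigma$.

In the reference run, all rewards are zero and all comparisons follow their true law. Each gap is within $8\ell\zeta/\sqrt m$ of its value at $w=0$. The mutual information between $w$ and this run is therefore at most $96\sigma\ell^2b(T)$.

By Hoeffding's inequality, a fixed list of $T$ sign vectors contains one within Hamming distance $m/4$ of $w$ with probability at most $Te^{-m/8}\le e^{-m/16}$. By Fano's inequality, the reference run plays such an arm with probability at most
$$\frac{96\sigma\ell^2b(T)+\log2}{m/16}\le\frac14.$$
All other arms have utility at most $-\ell$. While only these are played, the true run departs from the reference run with probability at most $Te^{-\ell}\le1/4$. ∎
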